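# Optimal Generalization Bounds for Continuous Treatments under Smooth Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how tightly observational data can bound the counterfactual loss of a dose-response model. Wang et al. (2022) assume that the covariate distribution is $\alpha$-Lipschitz in the dose with respect to an Integral Probability Metric (IPM). They bound the marginal loss by a re-weighted factual loss, an IPM term, and a remainder $O_p(\alpha n^{-1/3})+\alpha\delta$. We first reduce this remainder to $O_p(\alpha/n)$ under the same assumptions. We then show that no learned weights can bring the IPM term itself below order $n^{-1/3}$ in the worst case. Our main result removes that term. For $d$-dimensional covariates with densities bounded above and below, and an IPM of smoothness $s$, we construct weights whose empirical loss is within $n^{-\min\{1/2,\,s/(s+d)\}+o(1)}$ of the dose-averaged marginal loss, up to a complexity term for the hypothesis class. The loss need not be continuous in the dose. The exponent exceeds $1/3$ for every Matérn kernel, and a matching lower bound shows that it is optimal. For $s<d$, the optimal slack is $n^{-s/(s+d)}e^{-\Theta(\sqrt{\log n})}$.

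## 1 Introduction

Many decisions in medicine and economics concern how much of a treatment to give. In observational data, units that received different doses also differ in their covariates. The loss of a model on the observed doses may therefore be far from the loss it would incur if each dose were given to the whole population. The latter, called the marginal loss, controls the error in the average dose-response function (ADRF).

For binary treatments, the difference between the two losses is usually bounded by an Integral Probability Metric (IPM) between re-weighted covariate distributions [2, 3]. With a continuous treatment no dose is observed twice, so information must be shared between doses. Wang, Lyu, Wu, Wu and Chen [1] do this by assuming that the covariate distribution moves at speed at most $\alpha$ in the IPM. In the notation of Section 3, their main theorem (Theorem 3) states that, for windows of width $\delta$,

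$$\epsilon(f_t)\le \epsilon_w(f_t\mid T=t)+\mathrm{IPM}_{\Delta max}+O_p(\alpha n^{-1/3})+\alpha\delta. \tag{1}$$

Their finite-sample version for kernel IPMs adds a term of order $(n\delta)^{-1/2}$ and keeps the factual loss as a population quantity.

This paper determines how far (1) can be improved. The remainder can be made negligible. The real obstacle is the IPM term, which requires the realized weights to balance every test function at every dose. For an accurate loss estimate it suffices that the weights balance *in expectation*, provided their fluctuations average out across doses. We construct such weights by correcting fine covariate scales with many neighbouring doses, and then coarser scales with fewer and closer ones.

We make four contributions: (1) we reduce the remainder in (1) to $O_p(\alpha/n)$ without further assumptions; (2) we prove an $n^{-1/3}$ barrier for its IPM term; (3) for smooth IPMs and regular designs, we give weights with a fully empirical, two-sided generalization bound that has no IPM term; (4) we prove that no valid upper bound on the marginal loss has a better exponent.

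## 2 Related Work

IPM bounds for causal inference were introduced by Shalit et al. [2] and combined with re-weighting by Johansson et al. [3]. For continuous treatments, Martinet [4] and Bellot et al. [5] give bounds involving an IPM on the joint space of treatment and covariates, and Huling et al. [6] choose weights by minimizing a distance-based dependence measure. Joint IPMs yield rates when the loss or response is regular in both arguments. More recently, Kim and Wang [7] obtain optimal ADRF rates when the response belongs to a reproducing kernel Hilbert space (RKHS) on the joint space. Sengupta and Imai [8] obtain root-$n$ inference for averaged effects by balancing within bins, for responses that are continuous in the dose and linear in a finite covariate basis. Doubly robust and higher-order estimators [9, 10] rely on convergent estimates of the response or the generalized propensity score.

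We work in the model of [1]. There the loss is smooth in the covariates but arbitrary in the dose, and the treatment assignment is smooth only in the weak sense of the IPM. The results above give no rate in this model, and to our knowledge its optimal rate was unknown. Appendix A credits the techniques we use.

## 3 Problem Formulation

We observe $n$ i.i.d. copies of $(X,T,Y)$, where $T\in[0,1]$ and $Y=Y^T$ for potential outcomes $Y^t$. Let $\mu(t,x)=\mathbb E[Y^t\mid X=x]$, and let $\mu(t)=\mathbb E[Y^t]$ be the ADRF. Write $p$ for the law of $X$, $p_t$ for its law given $T=t$, and $p_{\Delta t}$ for its law given $T\in[t,t+\delta]$. For a measure $Q$, put $Q(g)=\int g\,dQ$, and let $wQ$ be the measure with density $w$ relative to $Q$. Set $p_t^w=wp_t$.

Given a loss $L$ and a hypothesis $f=(f_t)$, define $l_{f_t}(x)=\mathbb E[L(Y^t,f_t(x))\mid X=x]$. The *marginal loss*, the *re-weighted factual loss*, and the *dose-averaged marginal loss* are

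$$\epsilon(f_t)=p(l_{f_t}),\qquad \epsilon_w(f_t\mid T=t)=p_t^w(l_{f_t}),\qquad \epsilon(f)=\mathbb E[\epsilon(f_T)]. \tag{2}$$

Theorem 1 of [1] bounds the mean squared error of the ADRF through $\epsilon(f)$.

For a function class $\mathcal G$, let $\mathrm{IPM}(Q,Q')=\sup_{g\in\mathcal G}|Q(g)-Q'(g)|$. Let $\mathrm{IPM}_{\Delta max}$ be the maximum of $\mathrm{IPM}(p_{\Delta t_i},p_t^w)$ over the observed doses $t_i$. We call $f$ *admissible* if $l_{f_t}\in\mathcal G$ for all $t$. This is the condition used in the proof of Lemma 1 of [1]. The first three assumptions also come from [1]. Fix $\kappa>1$ and $\alpha>0$.

**Assumption 1.** *(Unconfoundedness)* $\{Y^t\}_{t\in[0,1]}\perp T\mid X$.

**Assumption 2.** *(Overlap)* The conditional density of $T$ given $X$ is at least $1/\kappa$.

**Assumption 3.** *(Smooth shift)* $\mathrm{IPM}(p_t,p_{t'})\le\alpha|t-t'|$ for all $t,t'$.

From Section 4.2 on we add two conditions.

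**Assumption 4.** *(Regular design)* $X\in[0,1]^d$, every $p_t$ has a density with values in $[1/\kappa,\kappa]$, and $0\le L\le1$.

Fix $s>0$ and $r\in[1,\infty]$, and let $R=\lfloor s\rfloor+1$. Let $\omega(g,\tau)=\sup_{|v|\le\tau}\|\Delta_v^Rg\|_r$, where $\Delta_v^R$ is the $R$th forward difference and the norm is taken where it is defined. The usual Besov norms are

$$\|g\|_{B^s_{r,1}}=\|g\|_r+\int_0^1\tau^{-s-1}\omega(g,\tau)\,d\tau,\qquad \|g\|_{B^s_{r,\infty}}=\|g\|_r+\sup_{0<\tau\le1}\tau^{-s}\omega(g,\tau).$$

**Assumption 5.** *(IPM of smoothness $s$)* For some $c_0,C_0>0$, the class $\mathcal G$ contains every $g\in C^R$ with $\|g\|_{B^s_{r,1}}\le c_0$, and every $g\in\mathcal G$ has $\|g\|_{B^s_{r,\infty}}\le C_0$.

This covers Hölder and Sobolev balls. In particular it covers the bounded Lipschitz ball, whose IPM is equivalent to the Wasserstein distance ($s=1$, $r=\infty$). It also covers the Maximum Mean Discrepancy of every Matérn kernel ($s>d/2$, $r=2$).

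Constants $c,C$ depend only on $s,d,r,\kappa,c_0,C_0$, and in the lower bounds also on $\alpha$. The symbol $\Lambda$ denotes a factor $(\log n)^C$ if $s\ne d$, and $e^{C\sqrt{\log n}}$ if $s=d$. All three may change from line to line. From Section 4.2 on, $n$ exceeds such a constant. Functions and suprema are assumed measurable.

## 4 Theoretical Analyses and Algorithm

We first sharpen (1) and identify the limit of bounds of that form. We then state the main bound, its optimality, and the algorithm behind it. All proofs are in Appendix B.

### 4.1 Error of discretizing the IPM term

**Theorem 1.** *Let Assumptions 1–3 hold for an arbitrary class $\mathcal G$, and let $0<\delta<1$. There is a random variable $\zeta_n\ge0$ with $\mathbb E\zeta_n\le4/(n+1)$ such that, simultaneously for all admissible $f$, all $t$ and all $w$,*

$$\epsilon(f_t)-\epsilon_w(f_t\mid T=t)\le\mathrm{IPM}(p,p_t^w)\le\mathrm{IPM}_{\Delta max}+\alpha\zeta_n. \tag{3}$$

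The first inequality is known [3]. The second removes $\alpha\delta$ from (1) and replaces $n^{-1/3}$ by $n^{-1}$.

### 4.2 Limit of re-weighting via the IPM

Take the squared loss and $f\equiv0$. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–4 for which $f$ is admissible, outcomes are binary, and $X$ and $T$ are each uniform.

**Theorem 2.** *Let Assumption 5 hold. For every rule that maps the sample to bounded weight functions $(\hat w_t)_{t\in[0,1]}$, some law in $\mathcal P$ has*

$$\mathbb E\int_0^1\mathrm{IPM}(p,p_t^{\hat w_t})\,dt\ge c\,n^{-1/3}.$$

Both losses vanish under the laws used in the proof. Hence the bounds in (3) overshoot by at least order $n^{-1/3}$ in the worst case, however smooth $\mathcal G$ is and however the weights are learned.

### 4.3 Generalization bound of the *marginal loss*

Let Assumptions 1–5 hold. Put $\nu=\lfloor n/2\rfloor$, sort the first $\nu$ units so that $t_1<\dots<t_\nu$, and write $\mathbf t=(t_1,\dots,t_\nu)$. Algorithm 1 below gives unit $i\le\nu$ a weight function $w_i$, computed without $X_i$ and without any outcome. Define

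$$W_i=w_i(X_i),\qquad Z_i(f)=W_i\,L(Y_i,f_{t_i}(X_i)).$$

The algorithm has an integer parameter $0\le u\le\sqrt{\log n}$. The default is $u=0$, and positive values are used only in Section 4.4. Set

$$\gamma=\min\Big\{\frac12,\frac s{s+d}\Big\},\qquad \rho_n=(1+\alpha)\,2^{-(1-2\gamma)su}\,n^{-\gamma}. \tag{4}$$

The first lemma shows that the weights balance every observed dose in expectation.

**Lemma 1.** *Let $\bar w_i=\mathbb E[w_i\mid\mathbf t]$. If $\max_i(t_{i+1}-t_i)\le(\log n)^2/n$, then $\mathrm{IPM}(p,\bar w_ip_{t_i})\le\Lambda\rho_n$ for all $i$. Consequently, $|\mathbb E[Z_i(f)\mid\mathbf t]-\epsilon(f_{t_i})|\le\Lambda\rho_n$ for every admissible $f$.*

Let $\mathcal H$ be a class of admissible hypotheses. Let $\mathcal N(\varepsilon)$ be the sup-norm covering number of the functions $\lambda_f(t,x,y)=L(y,f_t(x))$, $f\in\mathcal H$, and put

$$\mathcal J=\inf_{0\le\tau\le1}\Big\{\tau\sqrt n+\int_\tau^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\Big\}.$$

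For a finite class, $\mathcal J\le\sqrt{\log|\mathcal H|}$.

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-1/n$, on which the spacing condition of Lemma 1 holds, with the following property. For any $\xi\in(0,1)$ and any $a\in\mathbb R^\nu$ depending only on $\mathbf t$, the inequality*

$$\sup_{f\in\mathcal H}\Big|\sum_ia_i\big(Z_i(f)-\mathbb E[Z_i(f)\mid\mathbf t]\big)\Big|\le\Lambda\,2^{Cu^2}\|a\|_2\Big(\mathcal J+\sqrt{\log(2/\xi)}\Big) \tag{5}$$

*holds on $\mathcal E$ except on a set of probability at most $\xi$.*

The two lemmas give our main result.

**Theorem 3.** *Under Assumptions 1–5, with probability at least $1-\xi-1/n$, every $f\in\mathcal H$ satisfies*

$$\Big|\epsilon(f)-\frac1\nu\sum_{i=1}^\nu W_iL(Y_i,f_{t_i}(X_i))\Big|\le\Lambda\Big\{\rho_n+2^{Cu^2}\,\frac{\mathcal J+\sqrt{\log(2/\xi)}}{\sqrt n}\Big\}. \tag{6}$$

*On the same event, for every interval $I$ containing $n_I\ge1$ of the doses $t_1,\dots,t_\nu$,*

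$$\Big|\frac1{n_I}\sum_{t_i\in I}\big(\epsilon(f_{t_i})-Z_i(f)\big)\Big|\le\Lambda\Big\{\rho_n+2^{Cu^2}\,\frac{\mathcal J+\sqrt{\log(2/\xi)}}{\sqrt{n_I}}\Big\}. \tag{7}$$

Unlike (1), these bounds have an empirical factual loss, no IPM term, and no penalty for the width of the window. They are also two-sided, so a minimizer of the weighted empirical loss is within twice the right side of (6) of the best hypothesis in $\mathcal H$. We have $\gamma>1/3$ exactly when $s>d/2$, which is the range in which the Sobolev space $H^s$ is an RKHS. For $s\ge d$ the exponent is $1/2$.

Some averaging over doses is unavoidable in an empirical bound, because changing $Y^t$ at a single $t$ does not change the law of the data.

The same weights also estimate the ADRF directly, without passing through the individual-level loss.

**Corollary 1.** *Suppose also that outcomes lie in $[0,1]$ and $\mu(t,\cdot)\in\mathcal G$ for all $t$, and take $u=0$. Let $\hat\mu$ be the least-squares fit of $W_iY_i$ on $t_i$ in a $K$-dimensional linear space $\mathcal S$ of curves. With $\|g\|_\nu^2=\nu^{-1}\sum_ig(t_i)^2$, we have with probability at least $1-2/n$*

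$$\|\hat\mu-\mu\|_\nu^2\le\min_{g\in\mathcal S}\|g-\mu\|_\nu^2+\Lambda\big\{K/n+(1+\alpha)^2n^{-2\gamma}\big\}.$$

### 4.4 Optimality of the bound

The next result applies to every upper bound computed from the data, whether or not it uses weights.

**Theorem 4.** *Let Assumption 5 hold, and let $U$ be a statistic with $P(\epsilon(f)\le U)\ge0.9$ for all $P\in\mathcal P$. Then for some $P\in\mathcal P$, with probability at least $0.8$,*

$$U-\epsilon(f)\ge\max\Big\{c\,n^{-1/2},\ n^{-s/(s+d)}e^{-C\sqrt{\log n}}\Big\}.$$

Define the *optimal slack* $S_n$ as the infimum of those $S$ for which some statistic $U$ satisfies $P(0\le U-\epsilon(f)\le S)\ge0.9$ for all $P\in\mathcal P$. Theorem 4 bounds $S_n$ from below.

For an upper bound, apply (6) to a single hypothesis with $\xi=0.05$. Take $u=0$ if $s\ge d$. If $s<d$, take $u=\lfloor c\sqrt{\log n}\rfloor$ with $c$ so small that $2^{Cu^2}\le n^{(1/2-\gamma)/2}$. This gives the following table.

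| Regime | Lower bound on $S_n$ | Upper bound on $S_n$ |
|---|---|---|
| $s<d$ | $n^{-s/(s+d)}e^{-C\sqrt{\log n}}$ | $n^{-s/(s+d)}e^{-c\sqrt{\log n}}$ |
| $s=d$ | $c\,n^{-1/2}$ | $n^{-1/2}e^{C\sqrt{\log n}}$ |
| $s>d$ | $c\,n^{-1/2}$ | $n^{-1/2}(\log n)^C$ |

Table 1: The optimal slack for fixed $\alpha$.

### 4.5 Proposed algorithm

Let $V_{j_0}\subset V_{j_0+1}\subset\cdots$, with $j_0\ge1$, be $C^R$ boundary-corrected wavelet spaces on $[0,1]^d$ with orthonormal bases $(\varphi_{jk})_k$. Their properties are listed in Appendix B.3. For a signed measure $Q$, put $\Pi_jQ=\sum_kQ(\varphi_{jk})\varphi_{jk}$. We identify a density with its measure, so on functions $\Pi_j$ is the orthogonal projection onto $V_j$.

Put $\bar d=\max\{s,d\}$, so that $\gamma=s/(s+\bar d)$, and set

$$\eta=\frac1{2\kappa},\qquad N=\lceil(\log n)^2\rceil,\qquad J=\Big\lfloor\frac{\log_2n-2su}{s+\bar d}\Big\rfloor.$$

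Let $j_*=1$ if $s\ne d$, and $j_*=\lceil\sqrt{\log n}\rceil$ if $s=d$. Starting from $j_0$, define increasing levels

$$j_e=\min\Big\{J,\ \Big\lfloor\frac{s\,j_{e-1}+(\bar d-s)J}{d}\Big\rfloor+j_*\Big\} \tag{8}$$

until $j_m=J$. Then put $j_{m+1}=J'=J+u$. The schedule has $m+2$ stages.

- Stage $e\le m$ has $N$ steps, each with level $j_e$ and block size $N2^{dj_e}$.
- Stage $m+1$ has $\lceil8\kappa^2su\rceil$ steps, each with level $J'$ and block size $N2^{dJ}$. It is empty if $u=0$.

Number the steps $b=1,\dots,M$ in this order. Write $j(b)$ and $k_b$ for the level and block size of step $b$, and put $D=M+1$.

**Algorithm 1** Fine-to-coarse re-weighting

**Input:** covariates, doses, and $s,\kappa,u$.

1. Let $\hat p$ be the empirical law of $X_{\nu+1},\dots,X_n$.
2. For $i\le\nu$ and $b\le M$, consider the indices in $\{1,\dots,\nu\}$ congruent to $i+b$ modulo $D$. Let $S_{ib}$ consist of the $k_b$ of them nearest to $i$, with ties broken to the left. Let $\hat q_{ib}$ be the empirical law of $(X_\ell)_{\ell\in S_{ib}}$.
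3. Set $w_{i,M+1}=0$. For $b=M,M-1,\dots,1$, set
$$w_{i,b}=w_{i,b+1}+\eta\,\Pi_{j(b)}\big(\hat p-w_{i,b+1}\,\hat q_{ib}\big). \tag{9}$$

**Output:** $w_i=w_{i,1}$.

The algorithm does not need $\alpha$ or the hypothesis class. Its weights may be negative.

## 5 Conclusion

Under the smooth-shift assumption, discretizing the IPM costs only $O_p(\alpha/n)$, but the IPM term itself costs at least order $n^{-1/3}$ in the worst case. Weights that balance in expectation avoid this term and attain the optimal exponent $\min\{1/2,s/(s+d)\}$.

The main bound requires Assumptions 4 and 5, which [1] does not impose. In particular, the Gaussian kernel is covered only by Theorem 1. We have not determined the constant in the factor $e^{-\Theta(\sqrt{\log n})}$, or whether the subpolynomial factors for $s\ge d$ are necessary. The schedule is chosen for the proofs and has not been tested empirically.

## A Expanded Related Work

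### A.1 Origins of the weights

Update (9) is a gradient step for the least-squares importance criterion $\frac12q(w^2)-p(w)$ of [11]. Taking such steps in nested spaces is the subspace-correction idea of multigrid methods [12]. Zhang et al. [13] track density ratios along a drifting sequence of distributions and bound the risk by the error of the estimated ratios.

Undersmoothing on independent folds, so that only the bias of a nuisance estimate matters, goes back at least to [14]. Stage $m+1$ estimates a polynomial in a Gram matrix at a resolution where the empirical Gram matrix can be singular. Related devices appear in [15, 16]. Our contribution is the coupling of covariate resolution to distance in dose, and its analysis under IPM drift through identity (15).

### A.2 Origins of the lower bounds

Theorem 2 uses Assouad's method. Theorem 4 combines cell-wise mixtures [17] with moment matching [18]. Moment matching was applied to causal effects with discrete covariates in [19], and randomized rough designs are used for variance estimation in [20].

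## B Proofs

### B.1 Proof of Theorem 1

The first inequality holds because $l_{f_t}\in\mathcal G$.

For the second, select *anchors* among the $n$ observed doses. The first anchor $a_1$ is the smallest dose, and $a_{k+1}$ is the smallest dose exceeding $a_k+\delta$, as long as one exists. The windows $[a_k,a_k+\delta]$ are disjoint and contain all observed doses. Call the components of their complement in $[0,1]$ *gaps*, and attach each gap $G$ to an adjacent window. With $P_T$ the law of $T$, put

$$\zeta_n=\sum_GP_T(G)\,(|G|+\delta).$$

In $p=\int p_{t'}\,P_T(dt')$, window $k$ contributes a multiple of $p_{\Delta a_k}$. For $t'$ in a gap $G$ attached to window $k$, replace $p_{t'}$ by $p_{\Delta a_k}$. By Assumption 3 and convexity, these two laws are within $\alpha(|G|+\delta)$ in IPM. The replacement produces a mixture $\tilde p$ of the $p_{\Delta a_k}$ with $\mathrm{IPM}(p,\tilde p)\le\alpha\zeta_n$. Convexity also gives $\mathrm{IPM}(\tilde p,p_t^w)\le\mathrm{IPM}_{\Delta max}$, and (3) follows.

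To bound $\mathbb E\zeta_n$, draw one more independent dose $T'$. If $T'$ lies in the same gap as a fixed point $x$, then among the $n+1$ doses it is the nearest to $x$ on the left or on the right. By exchangeability this has probability at most $2/(n+1)$. Integrating over $x$ gives $\mathbb E\sum_GP_T(G)|G|\le2/(n+1)$.

If $T'$ lies in any gap, it is an anchor of the enlarged sample, which has at most $1+1/\delta$ anchors. Exchangeability gives $\delta\,\mathbb E\sum_GP_T(G)\le(1+\delta)/(n+1)\le2/(n+1)$. ∎

### B.2 Proof of Theorem 2

Let $p$ be uniform and $\phi(x)=\cos(2\pi x_1)$. By Assumption 5, $c_1\phi$ and $c_1\phi^2$ belong to $\mathcal G$ for some $c_1>0$. For $|a|\le1$ and bounded $w$, let

$$E=\mathrm{IPM}\big(p,w(1+a\phi)\big)+\mathrm{IPM}\big(p,w(1-a\phi)\big).$$

Testing both terms on $\phi$ and subtracting gives $2|a|\,|\int w\phi^2|\le E/c_1$. Testing them on $\phi^2$ and adding gives $|2\int w\phi^2-1|\le E/c_1$. Together these imply $E\ge c_1|a|/2$.

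Split $[0,1]$ into intervals of length $h=1/\lceil n^{1/3}\rceil$. For a sign vector $\sigma$, let $a_\sigma(t)=c_2h\sigma_k\sin(2\pi t/h)$ on the $k$th interval. Give $(T,X)$ the density $1+a_\sigma(t)\phi(x)$, and set all outcomes to zero. Both marginals are uniform, and $a_\sigma$ is $2\pi c_2$-Lipschitz. So the law is in $\mathcal P$ when $c_2\le1/4$ is small enough.

Suppose $\sigma$ and $\sigma'$ differ only in coordinate $k$. The Kullback–Leibler divergence between their samples is at most $8c_2^2nh^3\le1/2$, so the total variation distance is at most $1/2$. For every realization of the weights, the two IPM integrals over the $k$th interval sum to at least $ch^2$, by the first paragraph. The two expectations therefore sum to at least $ch^2/2$. Averaging over $\sigma$ and summing over the $1/h$ intervals gives the claim. ∎

### B.3 Stability of Algorithm 1

**Smooth functions.** For $g\in C^R$ and $0<h\le1$, let $A=\max_{|\beta|\le R}h^{|\beta|}\|\partial^\beta g\|_r$. Then $\omega(g,\tau)\le CA\min\{1,(\tau/h)^R\}$. Integrating gives

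$$\|g\|_{B^s_{r,1}}\le Ch^{-s}\max_{|\beta|\le R}h^{|\beta|}\|\partial^\beta g\|_r. \tag{10}$$

**Wavelets.** We use the following standard properties of tensorized boundary-corrected wavelets of sufficiently high order ([21]; [22, Section 4.3]). The spaces $V_j\subset C^R$ are nested, with orthonormal bases indexed by $k\in\{0,\dots,2^j-1\}^d$. The function $\varphi_{jk}$ is supported within distance $C2^{-j}$ of $2^{-j}k$, and $\|\partial^\beta\varphi_{jk}\|_\infty\le C2^{j(d/2+|\beta|)}$ for $|\beta|\le R$. Finally,

$$\|g-\Pi_jg\|_r\le C2^{-js}\|g\|_{B^s_{r,\infty}}. \tag{11}$$

Locality implies that, for $v=\sum_kv_k\varphi_{jk}$ and $r'\in[1,\infty]$,

$$\|v\|_{r'}\asymp2^{jd(1/2-1/r')}\|(v_k)\|_{\ell^{r'}},\qquad \|\partial^\beta v\|_{r'}\le C2^{j|\beta|}\|v\|_{r'}.$$

Combining the Leibniz rule, (10) with $h=2^{-j}$, and Assumption 5 gives

$$|(Q-Q')(wg)|\le C2^{js}\|w\|_\infty\|g\|_r\,\mathrm{IPM}(Q,Q')\qquad(w,g\in V_j). \tag{12}$$

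Call a probability measure $Q$ *$j$-regular* if it satisfies two conditions:

- each cell of the dyadic partition of side $2^{-j}$ has mass at most $2\kappa2^{-jd}$;
- the Gram matrix $(Q(\varphi_{jk}\varphi_{jk'}))_{k,k'}$ has spectrum in $[1/(2\kappa),2\kappa]$.

A density with values in $[1/\kappa,\kappa]$ is $j$-regular for every $j$. By locality,

$$\begin{aligned}\|\Pi_{j'}(gQ)\|_\infty&\le C2^{d(j'-j)_+}\|g\|_\infty&&\text{if $Q$ is $j$-regular},\\ \|\Pi_j(gQ)\|_{r'}&\le C\|g\|_{r'}&&\text{if $Q$ has density at most $\kappa$}.\end{aligned} \tag{13}$$

**The schedule.** If $s<d$, (8) gives $J-j_e\le(s/d)(J-j_{e-1})$. If $s>d$, it gives $j_e\ge\min\{J,(s/d)j_{e-1}\}$. In both cases $m=O(\log\log n)$. If $s=d$, then $m=O(\sqrt{\log n})$. Using (8) once more, we obtain in all cases

$$C^m\le\Lambda,\qquad D\le\Lambda,\qquad 2^{dj_e-sj_{e-1}}\le\Lambda\,2^{(\bar d-s)J}\quad(1\le e\le m). \tag{14}$$

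The block sizes $k_b$ are nondecreasing, and $Dk_M\le\Lambda n^{d/(s+\bar d)}=o(n)$. Hence the blocks exist and $|\ell-i|\le Dk_b$ for $\ell\in S_{ib}$. For fixed $i$, the sets $\{i\},S_{i1},\dots,S_{iM}$ lie in distinct residue classes modulo $D$.

**Lemma 3.** *Let $Q_1,\dots,Q_H$ be $j$-regular, let $v_0,z_1,\dots,z_H\in V_j$, and define $v_h=v_{h-1}-\eta\Pi_j(v_{h-1}Q_h)+z_h$. With $\theta=e^{-1/(8\kappa^2)}$, for every $r'\in[1,\infty]$,*

$$\|v_H\|_{r'}\le C\theta^H\|v_0\|_{r'}+C\max_h\|z_h\|_{r'}.$$

*Proof.* In the basis $(\varphi_{jk})$, each map $v\mapsto v-\eta\Pi_j(vQ_h)$ is a symmetric matrix with spectrum in $[0,1-1/(4\kappa^2)]$. Its $(k,k')$ entry vanishes unless $|k-k'|\le C$. A product of $h$ such matrices therefore has entries bounded by $\theta^{2h}$, with at most $C(h+1)^d$ nonzero entries in each row and column. Its operator norm on $\ell^{r'}$ is at most $C(h+1)^d\theta^{2h}\le C\theta^h$. Unroll the recursion, use the norm equivalence, and sum the geometric series. ∎

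**Conditional means.** Given $\mathbf t$, the units are independent, and $X_\ell\sim p_{t_\ell}$ for $\ell\le\nu$. Define

$$q_{ib}=\frac1{k_b}\sum_{\ell\in S_{ib}}p_{t_\ell},\qquad A_{ib}\,g=g-\eta\Pi_{j(b)}(gq_{ib}),\qquad \bar w_{i,b}=\mathbb E[w_{i,b}\mid\mathbf t].$$

Since $\hat q_{ib}$ is conditionally independent of $w_{i,b+1}$, the functions $\bar w_{i,b}$ satisfy (9) with $p,q_{ib}$ in place of $\hat p,\hat q_{ib}$.

**The event $\mathcal E$.** Let $\mathcal E$ be the event that the spacing condition of Lemma 1 holds, $\hat p$ is $J$-regular, and every $\hat q_{ib}$ is $\min\{j(b),J\}$-regular.

**Lemma 4.** *We have $P(\mathcal E)\ge1-1/n$. For all $i$ and $b$,*

$$\|\bar w_{i,b}\|_\infty\le\Lambda,\qquad \|A_{i1}\cdots A_{ib}\,g\|_1\le\Lambda\|g\|_1,\qquad\text{and on }\mathcal E,\quad\|w_{i,b}\|_\infty\le\Lambda2^{Cu^2}.$$

*Proof.* The density of $T$ is at least $1/\kappa$. A union bound over a grid shows that the spacing condition fails with probability at most $ne^{-c(\log n)^2}$.

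Given $\mathbf t$, each empirical measure that is required to be $j$-regular consists of $k\ge N2^{jd}$ independent points. Their average density has values in $[1/\kappa,\kappa]$. A Gram entry, or a cell mass multiplied by $2^{jd}$, is an average of $k$ independent variables whose absolute values and variances are at most $C2^{jd}$. By Bernstein's inequality, it deviates from its mean by more than a given small constant with probability at most $2e^{-cN}$.

The Gram matrix has boundedly many nonzero entries per row, so small entrywise deviations give a spectral deviation of at most $1/(2\kappa)$. There are at most $Cn^2M$ entries and cells in total. A union bound gives $P(\mathcal E)\ge1-1/n$.

Now work on $\mathcal E$. By (13), a step of stage $m+1$ multiplies $1+\|w\|_\infty$ by at most $C2^{du}$. That stage has at most $Cu$ steps and so contributes a factor $2^{Cu^2}$.

In a stage $e\le m$, write the iterate as $w^\circ+v$, where $w^\circ$ is the function entering the stage. Then $v\in V_{j_e}$ starts at zero and follows the recursion of Lemma 3, with forcing terms $\eta\Pi_{j_e}(\hat p-w^\circ\hat q_{ib})$. By (13), $\|v\|_\infty\le C(1+\|w^\circ\|_\infty)$ throughout the stage. The $m+1$ stages together contribute $C^{m+1}\le\Lambda$.

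The laws $p$ and $q_{ib}$ are regular at every level. For $\bar w_{i,b}$, the argument of the last paragraph therefore applies to all $m+2$ stages. The same argument in $L^1$, with forcing terms $-\eta\Pi_{j_e}(w^\circ q_{ib})$, bounds the operator product. ∎

### B.4 Proof of Lemma 1

Fix $i$ and drop it from the subscripts. Put $q_0=p_{t_i}$. For $g\in\mathcal G$, define

$$g_0=\Pi_{J'}g,\qquad g_b=A_bg_{b-1}\quad(b=1,\dots,M).$$

The test function thus passes through the steps from coarse to fine, in the order opposite to the weights. All $g_b$ and $\bar w_b$ lie in $V_{J'}$.

*Step 1: an identity.* Since $\Pi_j$ is self-adjoint,

$$(p-\bar w_bq_b)(g_{b-1})=(p-\bar w_{b+1}q_b)\big(g_{b-1}-\eta\Pi_{j(b)}(g_{b-1}q_b)\big)=(p-\bar w_{b+1}q_b)(g_b).$$

The left side also equals $(p-\bar w_bq_{b-1})(g_{b-1})-(q_b-q_{b-1})(\bar w_bg_{b-1})$. Telescoping, with $\bar w_{M+1}=0$, yields

$$(p-\bar w_1q_0)(g_0)=p(g_M)+\sum_{b=1}^M(q_b-q_{b-1})(\bar w_b\,g_{b-1}). \tag{15}$$

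*Step 2: decay of $g_b$.* Consider stage $e$, and let $g^\circ$ be the function entering it. Put $g^\perp=g_0-\Pi_{j_e}g$. By (11), $\|g^\perp\|_r\le C2^{-sj_e}$.

All updates up to and including this stage lie in $V_{j_e}$. Hence $v_b=g_b-g^\perp$ belongs to $V_{j_e}$ at the start of the stage and throughout it, and

$$v_b=A_bv_{b-1}-\eta\Pi_{j_e}(g^\perp q_b).$$

By Lemma 3 and (13), after $h$ steps of the stage,

$$\|g_b\|_r\le C\theta^h\|g^\circ\|_r+C2^{-sj_e}. \tag{16}$$

We have $\|g_0\|_r\le C$, and $\theta^N$ is smaller than any fixed power of $1/n$. By induction on $e$, stage $e\le m$ ends with norm at most $C2^{-sj_e}$, where $C$ does not depend on $e$. It follows from (16) that $\|g_{b-1}\|_r\le C$ for $b$ in stage $0$, and $\|g_{b-1}\|_r\le C2^{-sj_{e-1}}$ for $b$ in stage $e\ge1$.

Combining this with (14), and with the block size $N2^{dJ}$ of the last stage, gives

$$k_b\|g_{b-1}\|_r\le\Lambda\,2^{(\bar d-s)J}\qquad\text{for all }b.$$

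Also $\theta^{\lceil8\kappa^2su\rceil}\le2^{-su}$, so (16) gives $\|g_M\|_r\le C2^{-sJ'}$.

*Step 3: the drift.* Both $q_b$ and $q_{b-1}$ are mixtures of laws $p_{t_\ell}$ with $|\ell-i|\le Dk_b$. Assumption 3 and the spacing condition give

$$\mathrm{IPM}(q_b,q_{b-1})\le2\alpha Dk_b(\log n)^2/n.$$

By (12), Lemma 4 and Step 2, the sum in (15) has absolute value at most

$$\Lambda\,\frac\alpha n\,2^{sJ'+(\bar d-s)J}\le\Lambda\alpha\,2^{-sJ'}.$$

The last inequality holds because $2sJ'+(\bar d-s)J=2su+(s+\bar d)J\le\log_2n$.

Moreover, $|p(g_M)|\le C2^{-sJ'}$. By (11) and Lemma 4, $|(p-\bar w_1q_0)(g-g_0)|\le\Lambda2^{-sJ'}$. Taking the supremum over $g$,

$$\mathrm{IPM}(p,\bar w_1q_0)\le\Lambda(1+\alpha)2^{-sJ'}\le\Lambda\rho_n,$$

where we used $sJ\ge\gamma(\log_2n-2su)-s$.

Finally, restore the index $i$. Given $\mathbf t$, the function $w_i$ is independent of $(X_i,Y_i)$. By Assumption 1, $\mathbb E[Z_i(f)\mid\mathbf t]=p_{t_i}(\bar w_i\,l_{f_{t_i}})$, and the second claim follows. ∎

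### B.5 Proof of Lemma 2

We use a standard concentration bound.

**Lemma 5.** *Let $O_1,\dots,O_k$ be independent, with $k\le n$. Let $\psi_\ell(\lambda,O_\ell)$ be linear in the bounded function $\lambda$, with $|\psi_\ell|\le B_\ell\|\lambda\|_\infty$. With probability at least $1-\xi$,*

$$\sup_{f\in\mathcal H}\Big|\sum_\ell\big(\psi_\ell(\lambda_f,O_\ell)-\mathbb E\psi_\ell(\lambda_f,O_\ell)\big)\Big|\le C\|B\|_2\Big(\mathcal J+\sqrt{\log(2/\xi)}\Big).$$

*Proof.* By Hoeffding's inequality, the centred sum has sub-Gaussian increments for the metric $\|B\|_2\|\lambda-\lambda'\|_\infty$. An increment with $\|\lambda-\lambda'\|_\infty\le\tau$ is at most $2\tau\sqrt n\|B\|_2$ deterministically. Dudley's chaining bound [22, Section 2.3], stopped at a scale of order $\tau$, bounds the expected supremum by $C\|B\|_2(1+\mathcal J)$. Since $\|\lambda_f\|_\infty\le1$, McDiarmid's inequality with differences $2B_\ell$ completes the proof. ∎

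Condition on $\mathbf t$. For bounded $\lambda$, put $l_i(x)=\mathbb E[\lambda(t_i,x,Y^{t_i})\mid X=x]$. Subtracting the recursions for $w_{i,b}$ and $\bar w_{i,b}$ gives

$$w_{i,b}-\bar w_{i,b}=A_{ib}(w_{i,b+1}-\bar w_{i,b+1})+\eta\Pi_{j(b)}\big[(\hat p-p)-w_{i,b+1}(\hat q_{ib}-q_{ib})\big].$$

Let $K_{j,x}=\sum_k\varphi_{jk}(x)\varphi_{jk}$, so that $\Pi_jQ=\int K_{j,x}\,Q(dx)$ and $\|K_{j,x}\|_1\le C$. Define

$$h_{ib}(x)=\eta\,p_{t_i}\big(l_i\cdot A_{i1}\cdots A_{i,b-1}K_{j(b),x}\big).$$

Given $\mathbf t$, this function is nonrandom and linear in $\lambda$. By Lemma 4, $\|h_{ib}\|_\infty\le\Lambda\|\lambda\|_\infty$. Unrolling the recursion, we get for $\lambda=\lambda_f$

$$\begin{aligned}Z_i(f)-\mathbb E[Z_i(f)\mid\mathbf t]={}&\big\{w_i(X_i)\lambda(t_i,X_i,Y_i)-p_{t_i}(w_il_i)\big\}\\&+(\hat p-p)\Big(\sum_bh_{ib}\Big)-\sum_b(\hat q_{ib}-q_{ib})(w_{i,b+1}h_{ib}).\end{aligned} \tag{17}$$

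Multiply by $a_i$ and sum over $i$. We treat the three terms separately. Let $\Omega=\Lambda2^{Cu^2}$ be the bound on the weights in Lemma 4.

*First term.* Restrict the sum to one residue class $i\equiv z\pmod D$, and condition on all units outside that class. This fixes the functions $w_i$ for $i\equiv z$. The event that they are all bounded by $\Omega$ is determined by the conditioning and contains $\mathcal E$. On that event, Lemma 5 applies with $B_i=\Omega|a_i|$.

*Second term.* Apply Lemma 5 to $X_{\nu+1},\dots,X_n$ with $B_\ell=\Lambda\|a\|_1/(n-\nu)$. Then $\|B\|_2\le\Lambda\|a\|_2$, because $\nu\le n-\nu$.

*Third term.* Fix $b$ and restrict the sum to $i\equiv z$. Condition on all units except those with index $\ell\le\nu$ and $\ell\equiv z+b$. The functions $w_{i,b+1}$ use only $\hat p$ and the classes $z+b+1,\dots,z+M$, so they are fixed. Again, the event that they are bounded by $\Omega$ is determined by the conditioning and contains $\mathcal E$.

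The restricted sum is the centred sum, over $\ell\equiv z+b$, of the independent variables

$$\frac1{k_b}\sum_{i\equiv z:\ \ell\in S_{ib}}a_i\,(w_{i,b+1}h_{ib})(X_\ell).$$

Lemma 5 applies with $B_\ell=\Lambda\Omega\,k_b^{-1}\sum_{|i-\ell|\le Dk_b}|a_i|$. Young's convolution inequality gives $\|B\|_2\le3D\Lambda\Omega\|a\|_2$.

We have used Lemma 5 at most $2D^2$ times. Give each use failure probability $\xi/(2D^2)$ and add the bounds. Since $D\le\Lambda$, this proves (5). ∎

### B.6 Proofs of Theorem 3 and Corollary 1

*Theorem 3.* There are at most $n^2$ sets of consecutive indices. For each of them, apply Lemma 2 with $a_i=\mathbf 1\{t_i\in I\}/n_I$ and failure probability $\xi/(2n^2)$. The extra logarithm is absorbed by $\Lambda$. Adding Lemma 1 gives (7).

For (6), take $I=[0,1]$. It remains to bound $\nu^{-1}\sum_i\epsilon(f_{t_i})-\epsilon(f)$. Before sorting, this is a centred average over i.i.d. doses, and it is linear in $\lambda_f$. Apply Lemma 5 with $B_\ell=1/\nu$ and failure probability $\xi/2$. ∎

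*Corollary 1.* Use the loss $L(y,y')=y$ and a single hypothesis. Then $Z_i=W_iY_i$, $\epsilon(f_t)=\mu(t)$ and $\mathcal J=0$. Identify curves with their vectors of values at $\mathbf t$, and let $\Pi_{\mathcal S}$ be the Euclidean projection onto $\mathcal S$. By Pythagoras' theorem,

$$\|\hat\mu-\mu\|_\nu^2=\min_{g\in\mathcal S}\|g-\mu\|_\nu^2+\|\Pi_{\mathcal S}(Z-\mu)\|_\nu^2.$$

On $\mathcal E$, Lemma 1 gives $\|\mathbb E[Z\mid\mathbf t]-\mu\|_\nu\le\Lambda\rho_n$. Apply Lemma 2, with $\xi=n^{-2}$, to each of the at most $\min\{K,\nu\}$ vectors of a Euclidean orthonormal basis of $\mathcal S$. This gives $\|\Pi_{\mathcal S}(Z-\mathbb E[Z\mid\mathbf t])\|_\nu^2\le\Lambda K/n$. The claim follows. ∎

### B.7 Proof of Theorem 4

We prove the two bounds separately. Put $l_0=\min\{c_0,1\}/2$. Given a function $l(t,x)\in[0,1]$, set $Y^t=\mathbf 1\{V\le l(t,X)\}$, where $V$ is uniform and independent of $(X,T)$. Then Assumption 1 holds and $l_{f_t}=l(t,\cdot)$.

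For the first bound, take $X$ and $T$ independent, and compare $l\equiv l_0$ with $l\equiv l_0+c/\sqrt n$. For small $c$, the two sample laws are within $0.1$ in total variation. Under the second, $U\ge l_0+c/\sqrt n$ with probability at least $0.9$. So the same event has probability at least $0.8$ under the first.

For the second bound we construct two mixtures of laws in $\mathcal P$.

*Step 1: construction.* Let $v=(1/(R+1),0,\dots,0)$, and let $\chi\ne0$ be smooth with compact support in $(0,1/(R+1))^d$. Define

$$\phi_1(x)=\sum_{k=0}^R(-1)^{R-k}\binom Rk\chi(x-kv),\qquad\phi(t,x)=\sin(2\pi t)\,\phi_1(x).$$

Scale $\chi$ so that $\|\phi_1\|_\infty=1$. The function $\phi$ integrates to zero in each of its two arguments. Put

$$h_x=\Big\lceil\big(ne^{3\sqrt{\log n}}\big)^{1/(s+d)}\Big\rceil^{-1},\qquad h_t=\big\lfloor c_1\alpha h_x^{-s}\big\rfloor^{-1},\qquad A=c_1h_x^s,$$

where $c_1$ is a small constant. Partition $[0,1]\times[0,1]^d$ into $K=h_t^{-1}h_x^{-d}$ boxes, of width $h_t$ in $t$ and side $h_x$ in $x$. For large $n$, $K\ge ne^{2\sqrt{\log n}}$. Let $\phi^{(k)}$ be $\phi$ rescaled to box $k$.

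Set $H=2\lceil\sqrt{\log n}\rceil$ and $\tau=\min\{1/2,1-1/\kappa\}$. Draw independent $B_k\sim\mathrm{Binomial}(H,1/2)$, and put $z_k=\tau B_k/H$. For $\sigma\in\{-1,1\}$, define on box $k$

$$\pi=1+z_k\phi^{(k)},\qquad l=l_0+\sigma(-1)^{B_k}A\,\frac{(\phi^{(k)})^2}{1+z_k\phi^{(k)}}.$$

Here $\pi$ is the joint density of $(T,X)$. Let $\mathbb M_\sigma$ be the law of the sample, averaged over $(B_k)$.

*Step 2: every such law is in $\mathcal P$.* Both marginals of $\pi$ are uniform and $1/\kappa\le\pi\le\kappa$, so Assumptions 2 and 4 hold. For large $n$ we have $0\le l\le1$. For fixed $t$, (10) with $h=h_x$ gives $\|l(t,\cdot)-l_0\|_{B^s_{r,1}}\le Cc_1\le c_0/2$. Hence $f$ is admissible.

For Assumption 3, let $\phi_{1,Q}$ and $\chi_Q$ be the rescalings of $\phi_1$ and $\chi$ to a covariate cube $Q$. A change of variables gives $\int g\,\phi_{1,Q}=\int\chi_Q\,\Delta^R_{h_xv}g$. So for $g\in\mathcal G$,

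$$\sum_Q\Big|\int g\,\phi_{1,Q}\Big|\le C\|\Delta^R_{h_xv}g\|_1\le Ch_x^s.$$

We can write $p_t=1+\sum_Qa_Q(t)\phi_{1,Q}$. Each $a_Q$ is $(2\pi/h_t)$-Lipschitz, because the sine vanishes at the ends of every box. Therefore

$$\mathrm{IPM}(p_t,p_{t'})\le Ch_x^s|t-t'|/h_t\le\alpha|t-t'|$$

when $c_1$ is small.

*Step 3: the mixtures are close.* In box $k$, one observation has density

$$(1+z_k\phi^{(k)})\,l_0^{\,y}(1-l_0)^{1-y}+(2y-1)\,\sigma(-1)^{B_k}A\,(\phi^{(k)})^2.$$

Expand a product of at most $H$ such factors. Terms with an even power of $\sigma$ do not depend on $\sigma$. Each remaining term is $\sigma(-1)^{B_k}$ times a polynomial in $B_k$ of degree less than $H$. Its expectation is a multiple of the $H$th finite difference of that polynomial, which is zero.

The $B_k$ are independent, so the densities of $\mathbb M_1$ and $\mathbb M_{-1}$ agree on all samples with at most $H$ points in every box. Each box has probability exactly $1/K$ under every law. Hence

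$$\mathrm{TV}(\mathbb M_1,\mathbb M_{-1})\le K(n/K)^{H+1}\le ne^{-2H\sqrt{\log n}}\le1/n.$$

*Step 4: the losses are separated.* Let $F(z)=\int\phi^2/(1+z\phi)$, which lies in $[0,2]$ for $z\in[0,\tau]$. Then

$$\epsilon(f)=\iint l=l_0+\frac{\sigma A}K\sum_k(-1)^{B_k}F(z_k).$$

Since $H$ is even, Jensen's inequality gives

$$F^{(H)}(z)=H!\int\frac{\phi^{H+2}}{(1+z\phi)^{H+1}}\ge H!\,2^{-H-1}\Big(\int\phi^2\Big)^{H/2+1}.$$

By the mean value theorem for finite differences and $H!\ge(H/e)^H$,

$$\Gamma:=\mathbb E\big[(-1)^{B_1}F(z_1)\big]=2^{-H}\Delta^H_{\tau/H}F(0)\ge\Big(\frac\tau{2H}\Big)^H\min_{[0,\tau]}F^{(H)}\ge e^{-CH}.$$

Chebyshev's inequality shows that $|\epsilon(f)-l_0-\sigma A\Gamma|\le A\Gamma/2$ with probability at least $1-16/(K\Gamma^2)=1-o(1)$.

*Step 5: conclusion.* By the validity of $U$ and Step 4, the event $U\ge l_0+A\Gamma/2$ has probability at least $0.9-o(1)$ under $\mathbb M_1$. By Step 3 the same is true under $\mathbb M_{-1}$. For $\sigma=-1$, Step 4 also gives $\epsilon(f)\le l_0-A\Gamma/2$ with probability $1-o(1)$.

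Hence some realization of $(B_k)$, with $\sigma=-1$, gives a law in $\mathcal P$ under which $U-\epsilon(f)\ge A\Gamma$ with probability at least $0.8$. Finally, $A\Gamma\ge n^{-s/(s+d)}e^{-C\sqrt{\log n}}$. ∎
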